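# Mutations and Symmetry: The Second-Order Weisfeiler–Leman Test Identifies Every Quiver of Tree Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) learn to sort quivers into mutation classes with high accuracy. We ask which architectures can recognize such classes exactly. We prove that the two-dimensional Weisfeiler–Leman test (2-WL), which describes the power of second-order GNNs, determines up to isomorphism every quiver that is mutation equivalent to a tree. This includes the infinite classes $E_n$, $n\ge 10$. The test also recognizes mutation-acyclicity of connected quivers. For every $k\ge2$, the $k$-WL test recognizes the mutation class of a connected acyclic quiver exactly when it recognizes the acyclic members of that class. All three statements fail for message passing. The proofs rest on a folding theorem: a connected mutation-acyclic quiver that is not of Dynkin type can be made acyclic by mutating whole 2-WL color classes at a time.

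## 1 Introduction

He et al. (2025) trained a message-passing network to classify quivers of types $A$, $D$, $E$, $\tilde A$, $\tilde D$ and $\tilde E$, and read a description of type $\tilde D$ off the trained model. Their method presupposes that the mutation class is visible in the features a GNN can compute. For types $A$, $D$, $\tilde A$ and $\tilde D$, known descriptions by motifs make this plausible. For the infinite classes $E_{10}$ and $E_{11}$ in their data, it is far less clear. Such classes contain quivers with multiple arrows between every pair of vertices (Warkentin, 2014).

There is also a structural obstacle. A mutation sequence picks one vertex at a time, whereas a GNN must treat indistinguishable vertices alike. Indistinguishable vertices need not even be related by an automorphism. So a network could conceivably recognize a tree and yet fail on its mutations.

We show that this happens for message passing and never happens from order two onward. Our contributions are as follows.

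1. We prove a folding theorem for connected mutation-acyclic quivers of affine or wild type (Theorem 4.1). Its special case for automorphism groups extends a theorem of An and Lee (2021) from affine to wild types.
2. We deduce that 2-WL identifies every quiver of tree type and recognizes mutation-acyclicity of connected quivers. For $k\ge2$, we reduce recognition of a connected acyclic class to recognition of its acyclic members (Theorem 6.1 and Corollary 6.2).
3. We show that order two is optimal, and that no fixed order recognizes all acyclic classes (Proposition 5.1).

These results concern expressive power. We make no claims about training or network width.

## 2 Background and Related Work

### 2.1 Mutation-Acyclic Quivers and Folding

Explicit descriptions are known for types $A$ (Buan and Vatne, 2008), $D$ (Vatne, 2010), $\tilde A$ (Bastian, 2011) and $\tilde D$ (Henrich, 2011). For general acyclic types, Speyer and Thomas (2013) characterize the $c$-vectors. Seven (2015), Fomin and Neville (2024) and Neville (2024) construct invariants. Armstrong-Williams et al. (2026) prove that mutation-acyclicity on four vertices is decidable but not semialgebraic.

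Folding usually starts from a symmetric *acyclic* quiver and mutates along orbits (Dupont, 2008). An and Lee (2021) study the reverse direction. Working type by type, they show that an affine quiver invariant under one of the standard group actions is admissible. Automorphisms can also be studied through their action on the cluster category (Assem et al., 2012). The symmetries seen by a GNN need not come from a group, so we need a different approach.

### 2.2 Expressive Power of GNNs

Message passing is bounded by color refinement (Xu et al., 2019), and the second-order networks of Maron et al. (2019) match 2-WL. No fixed dimension identifies all graphs (Cai et al., 1992). Color refinement identifies trees (Immerman and Lander, 1990), and 2-WL identifies graphs of treewidth two (Kiefer and Neuen, 2022). The last result essentially covers the Dynkin types, but it does not apply to the dense quivers of a wild class. We know of no earlier bound on the dimension needed for the wild tree classes that is independent of the number of vertices.

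## 3 Preliminaries

### 3.1 Quivers and Quiver Mutation

A *quiver* $Q$ is a finite directed multigraph without loops or 2-cycles. Write $V$ for its vertex set, $N_{vw}$ for the number of arrows $v\to w$, and $B=(b_{vw})=N-N^{\top}$. Mutations at pairwise nonadjacent vertices commute. If $X$ is a set of such vertices and $E_X$ is its diagonal indicator matrix, their composite is

$$\mu_X(B)=(I-2E_X)B(I-2E_X)+NE_XN-(NE_XN)^{\top}.\tag{1}$$

We write $[Q]$ for the mutation class, taken up to isomorphism. The quiver $Q$ is *mutation-acyclic* if $[Q]$ contains a quiver without oriented cycles. All acyclic members then have the same underlying multigraph (Caldero and Keller, 2006), which we call the *type* of $Q$. A connected type is *Dynkin* ($A$, $D$, $E_6$, $E_7$, $E_8$), *affine*, or otherwise *wild*. Treewidth, walks and chordless cycles refer to the underlying simple graph.

### 3.2 Graph Neural Networks

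The 1-WL test is color refinement, with directions and multiplicities as edge labels. The 2-WL test colors ordered pairs. The initial color of $(u,v)$ records $b_{uv}$ and whether $u=v$. Each round appends the multiset, over all $w$, of the pairs of colors of $(u,w)$ and $(w,v)$.

Write $Q\equiv_kQ'$ if $k$-WL does not distinguish $Q$ from $Q'$. Equivalently, they satisfy the same sentences of counting logic with $k+1$ variables (Cai et al., 1992). The test *identifies* $Q$ if $Q'\equiv_kQ$ implies $Q'\cong Q$. It *recognizes* a set of quivers if that set is closed under $\equiv_k$. In both definitions, $Q'$ ranges over all quivers.

Message-passing networks with constant initial features, including that of He et al., are constant on $\equiv_1$-classes. A *second-order network* keeps a vector $h_{uv}$ for each pair and uses layers

$$h_{uv}\leftarrow\psi\Big(h_{uv},\ \sum_w\varphi_1(h_{uw})\odot\varphi_2(h_{wv})\Big),$$

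where $\psi,\varphi_1,\varphi_2$ are feedforward networks. It ends with sum pooling and a feedforward readout.

### 3.3 Coherent Algebras

A *coherent algebra* $\mathcal A\subseteq\mathbb R^{V\times V}$ is a subspace that contains $I$ and the all-ones matrix and is closed under transposition, matrix product and entrywise product (Higman, 1987). It consists of the matrices that are constant on the *cells* of a partition of $V\times V$. We write $(v,w)\sim(v',w')$ for pairs in the same cell. The diagonal cells partition $V$ into *fibers*. We use the following standard properties.

- **(C1)** $\mathcal A$ is closed under entrywise functions and under inversion.
- **(C2)** Each cell lies in a product $X\times Y$ of fibers. The $X\times Y$ block of a matrix in $\mathcal A$ has constant row sums and constant column sums.
- **(C3)** If $(v,w)\sim(v',w')$, then for each $u$ there is $u'$ with $(u,v)\sim(u',v')$ and $(u,w)\sim(u',w')$.
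- **(C4)** If a union of cells is an acyclic digraph, then the digraph it induces on the set of fibers has no loops or oriented cycles.

For (C4), note that by (C2) a closed walk on fibers would lift to an infinite walk on vertices.

The stable 2-WL colors are the cells of the smallest coherent algebra $\mathcal A(Q)$ containing $B$. We have $Q\equiv_2Q'$ exactly when there is an algebra isomorphism $\phi:\mathcal A(Q)\to\mathcal A(Q')$ that sends cell matrices to cell matrices, respects transposition, and sends $B$ to $B'$. The same holds for graphs with arbitrary labels.

## 4 Methods: Mutating Along Fibers

Call a partition of $V$ *admissible* for a quiver if no arrow joins two vertices of one part, and all arrows between any two parts point the same way.

**Theorem 4.1 (Folding).** *Let $Q$ be a connected mutation-acyclic quiver of affine or wild type, and let $\mathcal A$ be any coherent algebra containing $B$.*

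1. *The fibers of $\mathcal A$ are admissible for $Q$ and for every quiver obtained from $Q$ by successive mutations $\mu_X$ at fibers $X$. The matrices of all these quivers lie in $\mathcal A$.*
2. *One of these quivers is acyclic.*

Dynkin types must be excluded. An oriented cycle has Dynkin type, and its coherent algebra has a single fiber.

Taking $\mathcal A$ to be the algebra of matrices invariant under a group gives the following.

**Corollary 4.2.** *Let $Q$ be as in Theorem 4.1, and let $G$ be any group of automorphisms of $Q$. The orbits of $G$ are admissible and remain so under all orbit mutations. Some sequence of orbit mutations makes $Q$ acyclic.*

Here is the plan of the proof. Choosing an acyclic quiver in $[Q]$ and a mutation path to $Q$ attaches a root $c_v$ to each vertex (Appendix A). We call this choice *balanced* if some linear form that is positive on positive roots is constant on the $c_v$ in each fiber.

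Appendix B shows that a balanced choice gives both conclusions. Appendix C constructs one in two steps. An averaging argument on cycles shows that $\mathcal A$ determines a natural grading of the arrows up to a coboundary. The eigenvectors of the Coxeter transformation then remove the coboundary and supply the linear form.

## 5 Limits on Recognizing Mutation Classes

**Proposition 5.1.**

1. *Some quiver of type $A_7$ is $\equiv_1$ to a connected quiver that is not mutation-acyclic.*
2. *Some quiver of type $\tilde A_8$ is $\equiv_1$ to a connected mutation-acyclic quiver whose type has a different number of edges.*
3. *For every $k$, there are connected acyclic quivers $A\equiv_kA'$ that are not mutation equivalent.*

*Proof.* (1) Start with the arrows $m\to x_i\to y_i\to z_i$ for $i=1,2$. Adding $z_1\to x_1$ and $z_2\to x_2$ gives a quiver that mutates at $y_1,y_2$ to a path. Adding $z_1\to x_2$ and $z_2\to x_1$ instead gives a second quiver. In both, color refinement stabilizes at the partition by letters, with the same neighbor counts.

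In the second quiver, the oriented chordless hexagon is the sum of two non-oriented chordless pentagons. If this quiver were mutation-acyclic, Lemma A.1 would give $1=0+0$.

(2) Start with $x_i\to y_i\to z_i$ for $i=1,2,3$. Add $z_i\to x_j$ for the pairs $ij$ in one of the sets

$$\{11,22,33,12,23,31\},\qquad\{11,33,12,21,23,32\}.$$

Both quivers again have the partition by letters as stable coloring, with the same counts. Mutating the first at $y_1,y_2,y_3$ gives an acyclically oriented 9-cycle. Mutating the second at $y_1,y_3$ gives an acyclic quiver with ten arrows.

(3) Take non-isomorphic connected graphs that agree in counting logic with $2k+2$ variables (Cai et al., 1992). Subdivide every edge, and direct the arrows away from the new vertices. Each new vertex is described by two old ones, so the resulting quivers are $\equiv_k$. Their types are non-isomorphic. ∎

## 6 Recognizing Mutation Classes at Order Two

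**Theorem 6.1.** *Let $Q$ be a connected mutation-acyclic quiver, let $k\ge2$, and let $Q'$ be any quiver with $Q'\equiv_kQ$.*

1. *There are acyclic quivers $A\in[Q]$ and $A'\in[Q']$ with $A\equiv_kA'$. In particular, $Q'$ is mutation-acyclic.*
2. *If the type of $Q$ has treewidth at most two, for example if it is a tree or a cycle, then $Q'\cong Q$.*

*Proof.* Suppose first that $Q$ has Dynkin type. All its chordless cycles are oriented (Barot et al., 2006). By a theorem of Gurvich and Speyer, its two-connected components are then series-parallel (Speyer, 2005), so $Q$ itself has treewidth at most two. Lemma D.1 gives $Q'\cong Q$, and both claims follow.

Otherwise, Theorem 4.1 gives fibers $X_1,\dots,X_r$ of $\mathcal A(Q)$ such that $A=\mu_{X_r}\cdots\mu_{X_1}(Q)$ is acyclic. Let $\phi$ be as in Section 3.3, and define fibers $X_i'$ by $\phi(E_{X_i})=E_{X_i'}$.

The map $\phi$ commutes with entrywise functions, including $B\mapsto N$. It also preserves the nonadjacency condition $E_XNE_X=0$ and formula (1). By induction, $A'=\mu_{X'_r}\cdots\mu_{X'_1}(Q')$ is defined and $N(A')=\phi(N(A))$. This matrix is nilpotent, so $A'$ is acyclic.

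The entries of $N(A)$ and $N(A')$ are the same function of the stable 2-WL colors of $Q$ and $Q'$. These colors are definable with three variables. Since $k+1\ge3$, we get $A\equiv_kA'$, even when the vertices are labeled by their fibers. This proves (1).

For (2), Lemma D.1 gives an isomorphism $A\to A'$ that sends each $X_i$ to $X_i'$. Undoing the mutations shows that the same bijection is an isomorphism $Q\to Q'$. ∎

**Corollary 6.2.** *Let $\Delta$ be a connected acyclic quiver and let $k\ge2$. Then $k$-WL recognizes $[\Delta]$ if and only if it recognizes the set of acyclic members of $[\Delta]$.*

*Proof.* The "if" direction is Theorem 6.1(1). The converse holds because $\equiv_2$ preserves nilpotency of $N$. ∎

**Corollary 6.3.** *For all $n$ and $m$, there is a second-order network with $n^2$ layers that does the following on every connected quiver with at most $n$ vertices and multiplicities at most $m$. It decides whether the quiver is mutation-acyclic. If the type has treewidth at most two, it also outputs the mutation class.*

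*Proof.* There are finitely many inputs, and hence finitely many colors. Encode colors as one-hot vectors and take $\varphi_1(h)=h\otimes\mathbf 1$ and $\varphi_2(h)=\mathbf 1\otimes h$. Let $\psi$ map each of its finitely many inputs to the new color. Each layer then performs one round of 2-WL. After $n^2$ rounds, the color histogram determines the $\equiv_2$-class. By Theorem 6.1, the required output is a function of this class. ∎

Corollary 6.3 covers all six families of He et al., including every $E_n$. The number of layers does not depend on how many mutations separate the input from an acyclic quiver.

**Remark 6.4.** Two structures are $\equiv_2$ exactly when they admit the same number of homomorphisms from every pattern of treewidth at most two (Dvořák, 2010; Dawar et al., 2021). So every quiver of tree type is determined, among all quivers, by these counts of arc-labeled series-parallel motifs.

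## 7 Conclusion

Order two is both necessary and sufficient to recognize the mutation classes of all trees. Outside Dynkin type, the reason is that a connected mutation-acyclic quiver can reach an acyclic form without separating vertices that 2-WL finds alike. Proposition 5.1 compares quivers of tree type only with quivers that are not of tree type. We leave open whether message passing separates the classes of different trees from one another.

## Impact Statement

This work is theoretical. It may inform the choice of architectures for machine learning on combinatorial data.

## A Additional Background

### A.1 Seeds

Let $\Delta$ be an acyclic quiver on $n$ vertices. *Modules* are its finite-dimensional complex representations, with dimension vectors $[M]\in\mathbb Z^n$. We omit the brackets inside forms. The Euler form is

$$\langle M,M'\rangle=\dim\operatorname{Hom}(M,M')-\dim\operatorname{Ext}^1(M,M'),$$

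and $(x,y)=\langle x,y\rangle+\langle y,x\rangle$. A real root $q$ defines the reflection $s_q(x)=x-(q,x)q$. Every real root is positive or negative. An element of the Weyl group makes only finitely many positive real roots negative.

A *seed* is a family $(c_v)_{v\in V}$ of $c$-vectors, obtained from the standard basis by mutations. Put $U_{vw}=\langle c_v,c_w\rangle$. The quiver of the seed has $B=U^\top-U$. Call $v$ *green* ($\varepsilon_v=1$) if $c_v$ is positive, and *red* ($\varepsilon_v=-1$) if it is negative. Mutation at $x$ acts by

$$c_x\mapsto-c_x,\qquad c_v\mapsto c_v+\max(\varepsilon_xb_{xv},0)\,c_x\quad(v\ne x).\tag{2}$$

We use the following published results.

- **(S1)** A family is a seed exactly when $c_v=\pm[M_v]$ for modules $M_v$ that can be ordered into a complete exceptional sequence and satisfy two conditions. First, $\operatorname{Hom}(M_v,M_w)=0$ for distinct $v,w$ of the same sign. Second, $\operatorname{Hom}(M_v,M_w)=\operatorname{Ext}^1(M_v,M_w)=0$ for $v$ red and $w$ green (Speyer and Thomas, 2013, Theorem 1.1).
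- **(S2)** For an exceptional sequence, draw $v\to w$ when $v\neq w$ and either $\operatorname{Hom}(M_v,M_w)\ne0$ or $\operatorname{Ext}^1(M_w,M_v)\ne0$. This digraph is acyclic (Buan, Reiten and Thomas; see Speyer and Thomas, 2013, Proposition 4.4).
- **(S3)** An exceptional sequence of length $r$ generates an extension-closed exact abelian subcategory equivalent to the modules of an acyclic quiver on $r$ vertices (Crawley-Boevey, 1993).
- **(S4)** Seeds correspond to cluster-tilting objects $T=\bigoplus T_v$ of the cluster category through $\langle T_v,c_w\rangle=-\delta_{vw}$. Here each $T_v$ is represented by a module or a shifted projective. The quiver of the seed is the quiver of the endomorphism algebra of $T$, under a fixed orientation convention (Buan et al., 2008; Speyer and Thomas, 2013; Igusa et al., 2015).
- **(S5)** The seeds with acyclic quivers are connected by mutations at sinks and sources (Caldero and Keller, 2006, Corollary 4).
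- **(S6)** In a seed, an oriented chordless cycle has exactly one edge directed from a red vertex to a green one (Seven, 2015, Theorems 1.3 and 1.4).

By (S1) and (S3), every subfamily of a seed is a seed for a smaller acyclic quiver, with the same signs and the same Euler form. We call this *restriction*.

Call an arrow *cut* if it goes from red to green. Write $N=N_0+N_1$, where $N_1$ counts the cut arrows. By (S1), $U$ is unitriangular in some ordering of $V$. Moreover, $U_{vw}\le0$ for distinct vertices of the same sign, and

$$U_{vw}=0\quad\text{for $v$ red and $w$ green.}\tag{3}$$

Together with $B=U^\top-U$, these facts give

$$U=I-N_0+N_1^\top.\tag{4}$$

Set $d(v,w)=1=-d(w,v)$ if $v\to w$ is cut, and $d=0$ on all other pairs. For a walk $\gamma$, let $d(\gamma)$ be the sum of $d$ over its steps. The next lemma is in substance the winding-number condition of Fomin and Neville (2024) and Neville (2024).

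**Lemma A.1.** *Let $\gamma$ be a chordless cycle in the quiver of a seed. Then $d(\gamma)$ is $1$ if all its arrows point forward, $-1$ if all point backward, and $0$ otherwise.*

*Proof.* The oriented cases are (S6). Otherwise, restrict to $\gamma$, which is an acyclic quiver. The initial seed has $d=0$. By (S5), it suffices to show that mutation at a sink or source $x$ preserves $d(\gamma)$.

Suppose $x$ is a green sink or a red source. Then (2) changes only the sign of $c_x$. Both arrows at $x$ are reversed, and each becomes cut exactly when it was not cut before. The cycle traverses them in opposite senses, so their total contribution is unchanged.

Suppose $x$ is a green source. No arrow at $x$ is cut, before or after the mutation. For $v,w\neq x$, the new value of $U_{vw}$ is

$$U_{vw}+b_{xv}U_{xw}+b_{xw}U_{vx}+b_{xv}b_{xw}=U_{vw},$$

because $U_{xw}=-b_{xw}$ and $U_{vx}=0$. By (4), the other cut arrows are unchanged. Mutation at a red sink is the inverse of this case. ∎

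### A.2 The Coxeter Transformation

Now let $\Delta$ be connected and not Dynkin. Let $\tau$ be the Auslander–Reiten translation of its bounded derived category, and let $\Phi$ be the induced map on $\mathbb R^n$. Then $\operatorname{Hom}(Y,Z[1])$ is dual to $\operatorname{Hom}(Z,\tau Y)$, and $\langle x,y\rangle=-\langle y,\Phi x\rangle$.

Let $\mathcal C$ be the Auslander–Reiten component formed by the objects $\tau^jP$, for $j\in\mathbb Z$ and $P$ indecomposable projective. Every indecomposable object is a shift of an object of $\mathcal C$ or of a regular module (Happel, 1988).

There are $\rho\ge1$ and strictly positive vectors $y^\pm$ with $\Phi^{\pm1}y^\pm=\rho y^\pm$, satisfying the following.

- **Wild case** (de la Peña and Takane, 1990; Ringel, 1994; see Kerner, 1996). We have $\rho>1$, and $\rho^{\pm1}$ are simple eigenvalues of $\Phi$. Every nonzero regular module $M$ satisfies $\langle M,y^+\rangle>0>\langle M,y^-\rangle$. If $M\neq0$ is preprojective or regular, then $\rho^{-j}\Phi^{-j}[M]$ tends to a positive multiple of $y^-$ as $j\to\infty$.
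- **Affine case** (Dlab and Ringel, 1976). We have $\rho=1$. This eigenvalue has algebraic multiplicity two, and its eigenspace is spanned by $y^\pm=\delta$. Regular modules satisfy $\langle M,\delta\rangle=0$. There are $p\ge1$ and $\eta>0$ with $\Phi^{-p}x=x+\eta\langle x,\delta\rangle\delta$ for all $x$.

In both cases $\langle Z,y^\pm\rangle>0$ for $Z\in\mathcal C$. For a projective $Z$ this number is a coordinate of $y^\pm$, and $\tau$ rescales it by a positive factor.

## B Mutating Balanced Seeds

Let $\Delta$ be any acyclic quiver, possibly disconnected or Dynkin. Fix a coherent algebra $\mathcal A$ on $V$ and a linear form $\theta$ that is positive on the simple modules. A seed is *balanced* if $B\in\mathcal A$ and $v\mapsto\theta(c_v)$ is constant on each fiber.

**Lemma B.1.** *In a balanced seed, $U\in\mathcal A$. For some ordering of the fibers, $U$ is block upper triangular with identity diagonal blocks. The fibers are admissible, and mutation at a fiber gives a balanced seed.*

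*Proof.* Signs are constant on fibers, so $N_0$, $N_1$ and $U$ lie in $\mathcal A$. Apply (C4) to the support of $U-I$. This gives the block form. It excludes arrows inside a fiber, and opposite arrows between two fibers of the same sign.

Let $g$ be green and $r$ red. By (3), $b_{gr}=\langle M_g,M_r\rangle$. An arrow $g\to r$ therefore forces $\operatorname{Hom}(M_g,M_r)\ne0$, and an arrow $r\to g$ forces $\operatorname{Ext}^1(M_g,M_r)\ne0$. By (S2), the arrows joining vertices of different signs form an acyclic digraph. Now (C4) gives admissibility.

After mutation at a fiber, $B\in\mathcal A$ by (1). The values $\theta(c_v)$ stay constant on fibers by (2) and (C2). ∎

We will use the following *sweep*. Suppose $J$ is a union of fibers, all red. Mutate once at each of them, in the order of Lemma B.1. At its turn, each fiber consists of red sources of the subquiver on $J$. By (2), the net effect on $J$ is $c_v\mapsto-c_v$. If $J$ is all green, the reverse order has the same effect.

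The next proof adapts the minimization argument that Hubery (2011) used to show that the cluster complex is connected.

**Proposition B.2.** *From any balanced seed, fiber mutations reach a seed in which every vertex is red. The quiver of that seed is acyclic.*

*Proof.* The last claim follows from (4), since $U=I-N$ is then unitriangular. For the first, we induct on the number of fibers. The case of one fiber is immediate. Suppose there are at least two fibers and no reachable seed is all red. By sweeping, none is all green either.

*Step 1: dual roots.* For a reachable seed, define $q_v$ by $\langle c_w,q_v\rangle=\delta_{vw}$. In an ordering that makes $U$ upper unitriangular, back substitution gives $q_v=s_{c_1}\cdots s_{c_{v-1}}c_v$. So $q_v$ is a real root. We also have

$$q_v=\sum_u(U^{-1})_{uv}c_u,\qquad\langle q_v,q_w\rangle=(U^{-1})_{wv}.$$

Thus $\theta(q_v)$ is constant on fibers, the Gram matrix of the $q_v$ lies in $\mathcal A$, and $\langle q_v,q_w\rangle=\delta_{vw}$ within a fiber. For a fiber $X$ and any $x\in X$, put $\lambda(X)=|X|^{1/2}\theta(q_x)$.

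*Step 2: $\lambda$ is positive.* Let $J=V\setminus X$. Apply the induction hypothesis to the restriction to $J$. Fiber mutations inside $J$ then reach a seed $c^-$ in which $J$ is red. A sweep gives a seed $c^+$ with $c_v^+=-c_v^-$ for $v\in J$.

These mutations preserve $L=\operatorname{span}\{c_v:v\in J\}$, and they preserve $c_x$ modulo $L$ for $x\in X$. Hence they preserve each $q_x$. By our assumption, $X$ is green in $c^-$ and red in $c^+$. Equation (3) and Lemma B.1 give $q_x=c_x^-$, so $q_x$ is positive and $\lambda(X)>0$.

Only finitely many positive roots have $\theta$ below a given bound. We may therefore choose the reachable seed and the fiber $X$ to minimize $\lambda(X)$. Fix another fiber $Y$, and write $q_y^\pm$ for the dual roots of $c^\pm$. Put

$$s_X=\prod_{x\in X}s_{q_x},\qquad s_Y=\prod_{y\in Y}s_{q_y^+}.$$

*Step 3: an exchange relation.* By (3), $\langle c_x^+,L\rangle=0$ for $x\in X$. So $q^+_y$ can be computed inside $L$, and therefore $\langle q_y^+,q_x\rangle=0$. It follows that

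$$-s_Xq_y^+=-q_y^++\sum_{x\in X}\langle q_x,q_y^+\rangle q_x.$$

Pairing this vector on the left with $c_w^-=-c^+_w$, for $w\in J$, gives $\delta_{wy}$. Pairing it with $c_x^-=q_x$ gives $0$. Hence $q_y^-=-s_Xq_y^+$.

*Step 4: a contradiction.* Put

$$z_0=|X|^{-1/2}\sum_{x\in X}q_x,\qquad z_1=|Y|^{-1/2}\sum_{y\in Y}q_y^+,\qquad m=(z_0,z_1).$$

By (C2), $s_Xz_1=z_1-mz_0$ and $s_Yz_0=z_0-mz_1$. Define $z_j$ for all $j\in\mathbb Z$ by $z_{j-1}+z_{j+1}=mz_j$. Checking $j=0,1$ shows that

$$s_Xz_j=-z_{-j},\qquad s_Yz_j=-z_{2-j}.$$

So $g=s_Ys_X$ sends $z_j$ to $z_{j+2}$.

We have $\theta(z_0)=\lambda(X)$. By Step 3, $\theta(z_{\pm1})$ is the value of $\lambda(Y)$ in $c^\pm$. Minimality gives $\theta(z_{\pm1})\ge\theta(z_0)>0$, so $m\ge2$. The recurrence now shows that $\theta(z_j)>0$ for all $j$. It also shows that the $z_j$ are distinct, since their $z_1$-coordinates in the basis $z_0,z_1$ strictly increase.

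Consider the linear forms that are constant on $\{q_x\}_{x\in X}$ and constant on $\{q_y^+\}_{y\in Y}$. By (C2), this set is stable under composition with $s_X$ and $s_Y$. It contains $\theta$. Therefore, for all $j$,

$$\theta(g^jq_x)=|X|^{-1/2}\theta(z_{2j})>0,\qquad\theta(s_Xg^jq_x)=-|X|^{-1/2}\theta(z_{-2j})<0.$$

Because the $z_{2j}$ are distinct, there are infinitely many roots $g^jq_x$. So the Weyl group element $s_X$ makes infinitely many positive real roots negative, which is impossible. ∎

## C Proof of Theorem 4.1

Let $Q$ and $\mathcal A$ be as in the theorem. By Appendix B, it suffices to find an acyclic $\Delta\in[Q]$, a form $\theta$ positive on its simple modules, and a balanced seed with quiver $Q$.

### C.1 Choosing the Acyclic Quiver

**Lemma C.1.** *There are an acyclic $\Delta\in[Q]$ and a linear form $\theta$ that is positive on the simple modules and vanishes on the image of $(\Phi-\rho)(\Phi-\rho^{-1})$.*

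The proof uses a slope built from Coxeter eigenvectors; compare Hille and de la Peña (2002). The argument by Serre duality is modeled on Geigle and Lenzing (1987).

*Proof.* Start with any acyclic $\Delta\in[Q]$, and put $\beta=\langle-,y^-\rangle$. Define forms $\alpha$ and $\theta_\kappa$, for $\kappa\in\mathbb R$, and a function $\nu$ on $\mathcal C$ as follows.

- In the wild case, put $\alpha=\langle-,y^+\rangle$, $\theta_\kappa=\alpha-e^\kappa\beta$ and $\nu=\log(\alpha/\beta)$.
- In the affine case, let $\alpha(x)$ be the coordinate sum of $\sum_{j=0}^{p-1}\Phi^{-j}x$. Put $\theta_\kappa=\alpha-\kappa\beta$ and $\nu=\alpha/\beta$.

By Appendix A.2, each $\theta_\kappa$ vanishes on the stated image and is positive on nonzero regular modules. For $Z\in\mathcal C$, the number $\theta_\kappa(Z)$ has the sign of $\nu(Z)-\kappa$. Also, $\nu(\tau^{-1}Z)=\nu(Z)+\omega$ for a constant $\omega>0$.

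*Claim: if $Z,Z'\in\mathcal C$ and there is a nonzero map $f:Z\to Z'$, then $\nu(Z)\le\nu(Z')$.*

Up to $\tau$, there are finitely many pairs violating the claim. Indeed, if $Z'$ is projective, then $Z=\tau^jP$ with $j\ge0$, and $\nu(Z)>\nu(Z')$ bounds $j$. Suppose a violating pair exists, and choose one maximizing $\nu(Z)-\nu(Z')$.

Apply a high power of $\tau^{-1}$ to $f$ and its cone. We may then assume that $Z$ and $Z'$ are preprojective modules and that $\operatorname{coker}f$ has no preinjective summand. The kernel and image of $f$ are preprojective, and the cone is $\operatorname{coker}f\oplus(\ker f)[1]$. For each indecomposable summand $Y$ of the cone, both components $Z'\to Y$ and $Y\to Z[1]$ are nonzero. Otherwise indecomposability of $Z$ and $Z'$ would force $f=0$.

If $K$ is an indecomposable summand of $\ker f$, duality gives $\operatorname{Hom}(K,\tau Z')\ne0$. Maximality then gives $\nu(K)\le\nu(Z)-\omega$. The summands of $\operatorname{im}f$ embed in $Z'$, so maximality gives $\nu\le\nu(Z)$ on them. Take $\kappa=\nu(Z)$. The equation $0=\theta_\kappa(\ker f)+\theta_\kappa(\operatorname{im}f)$ forces $\ker f=0$.

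If $Y$ is an indecomposable preprojective summand of $\operatorname{coker}f$, duality gives $\operatorname{Hom}(Z,\tau Y)\ne0$. So $\nu(Y)\ge\nu(Z')+\omega$. Taking $\kappa=\nu(Z')$ gives

$$0=\theta_\kappa(Z')=\theta_\kappa(Z)+\theta_\kappa(\operatorname{coker}f)>0.$$

This contradiction proves the claim.

Now choose $\kappa$ outside the countable set $\nu(\mathcal C)$, and let

$$\Sigma=\{Z\in\mathcal C:\kappa<\nu(Z)<\kappa+\omega\}.$$

This set meets each $\tau$-orbit once. Every arrow $Z\to Z'$ of $\mathcal C$ comes with an arrow $Z'\to\tau^{-1}Z$, so the claim gives $\nu(Z)\le\nu(Z')\le\nu(Z)+\omega$. Thus, if $Z\in\Sigma$, then $Z'$ or $\tau Z'$ lies in $\Sigma$. That is, $\Sigma$ is a section of $\mathcal C$.

Reflection functors identify $\Sigma$ with the indecomposable projectives of a quiver obtained from $\Delta$ by mutations at sinks and sources (Happel, 1988). The indecomposable modules of this quiver are:

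- the objects $Z\in\mathcal C$ with $\nu(Z)>\kappa$;
- the indecomposable regular modules;
- the objects $Z[1]$ with $Z\in\mathcal C$ and $\nu(Z)<\kappa$.

The form $\theta=\theta_\kappa$ is positive on all of them. ∎

Fix $\Delta$ and $\theta$ as in Lemma C.1. By (S4), $Q$ is the quiver of a cluster-tilting object $T$. Applying $\tau^{-1}$ in the cluster category does not change this quiver. We may therefore assume that **every $T_v$ is a preprojective or regular module**. Let $(c_v)$ be the corresponding seed. We will show that it is balanced.

### C.2 Recovering the Cut Arrows

Let $\bar d\in\mathcal A$ be obtained by averaging $d$ over each cell. It is antisymmetric and is supported on adjacent pairs.

**Lemma C.2.** *There is $h:V\to\mathbb R$ with $\bar d(v,w)=d(v,w)+h(w)-h(v)$ for all adjacent $v,w$.*

*Proof.* It suffices to show that $e=d-\bar d$ sums to zero on every closed walk $\gamma$. We induct on the length $\ell$. The case $\ell\le2$ follows from antisymmetry. A longer walk with a repeated vertex or a chord is a sum of two shorter closed walks, so induction applies.

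Suppose then that $\gamma$ is a chordless cycle. Let its steps lie in the cells $R_1,\dots,R_\ell$, with indicator matrices $A_1,\dots,A_\ell$. Let $\Omega$ be the set of all closed walks with this sequence of cells. The number of walks in $\Omega$ whose $i$th step is a given $(v,w)\in R_i$ equals

$$(A_{i+1}\cdots A_\ell A_1\cdots A_{i-1})_{wv}.$$

This number is constant on $R_i$, and $e$ sums to zero on $R_i$. Hence $\sum_{\gamma'\in\Omega}e(\gamma')=0$.

The walks in $\Omega$ that are not chordless cycles contribute zero, by the first paragraph. The others have the same pattern of arrow directions as $\gamma$. By Lemma A.1 they have the same value of $d$, and by construction they have the same value of $\bar d$. So the sum is a positive multiple of $e(\gamma)$, and $e(\gamma)=0$. ∎

**Lemma C.3.** *We have $U\in\mathcal A$.*

*Proof.* We use the matrix $H(t)=U^\top-tU$. Up to sign, its determinant is the Alexander polynomial of Fomin and Neville (2024). Its diagonal entries are $1-t$. By (4), for an arrow $v\to w$,

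$$H_{vw}=b_{vw}t^{1-d(v,w)},\qquad H_{wv}=-b_{vw}t^{d(v,w)}.$$

For $t>0$, conjugation by $\operatorname{diag}(t^{h(v)})$ replaces $d$ by $\bar d$ in these formulas, and so gives a matrix in $\mathcal A$. Put $G(t)=H(t)^{-1}$. By (C1), for all small $t>0$,

$$t^{h(u)-h(w)}G_{uw}(t)\ \text{ depends only on the cell of }(u,w).\tag{5}$$

The matrix of $\Phi$ in the basis $(c_v)$ is $F=-U^{-1}U^\top$, so $H(t)=U^\top(I+tF^{-1})$. By (S4), the $c_u$-coordinate of a vector $x$ is $-\langle T_u,x\rangle$, and the columns of $-U^{-\top}$ are the coordinate vectors of the $[T_w]$. Expanding the inverse gives

$$G_{uw}(t)=\sum_{j\ge0}(-t)^jg_{uw}(j),\qquad g_{uw}(j)=\langle T_u,\tau^{-j}T_w\rangle.$$

Call $u$ an *anchor* if the sequence $g_{uu}$ is unbounded. We claim that anchors exist, and that each anchor has a sign $\sigma(u)=\pm1$ with the following property:

$$\text{for every }w,\ \ \sigma(u)g_{uw}(j)\text{ is eventually nonnegative and infinitely often positive.}\tag{6}$$

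In the wild case, $\rho^{-j}g_{uw}(j)$ tends to a positive multiple of $\langle T_u,y^-\rangle$, which is nonzero. Every vertex is an anchor, and (6) holds.

In the affine case, the formula for $\Phi^{-p}$ shows that $u$ is an anchor exactly when $T_u$ is preprojective. Such a $u$ exists, since the $[T_v]$ form a basis and $\langle-,\delta\rangle$ vanishes on regular modules. Write $T_u=\tau^{-i}P$ with $P$ projective. For $j\ge i$, the number $g_{uw}(j)$ is a coordinate of the dimension vector of $\tau^{-(j-i)}T_w$. If $T_w$ is preprojective, this coordinate tends to infinity. If $T_w$ is regular, any $p$ consecutive such vectors sum to a nonzero $\Phi$-fixed vector, which is a positive multiple of $\delta$. So (6) holds with $\sigma(u)=1$.

Now let $v\to w$ and $v'\to w'$ be arrows with $(v,w)\sim(v',w')$. Choose an anchor $u$, and then choose $u'$ by (C3). The vertices $u$ and $u'$ lie in one fiber, so (5) gives $G_{uu}=G_{u'u'}$. Hence $u'$ is also an anchor. Again by (5),

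$$G_{u'v'}=t^{a}G_{uv},\qquad G_{u'w'}=t^{a'}G_{uw},$$

where

$$a=h(u)-h(v)-h(u')+h(v'),\qquad a'=h(u)-h(w)-h(u')+h(w').$$

The four entries of $G$ are nonzero convergent power series, so $a$ and $a'$ are integers. Comparing the signs of late coefficients by means of (6) gives

$$(-1)^a=\sigma(u)\sigma(u')=(-1)^{a'}.$$

Since $\bar d(v,w)=\bar d(v',w')$, Lemma C.2 gives $d(v,w)-d(v',w')=a'-a$. This number is even and lies in $\{-1,0,1\}$, so it is zero. Thus $N_1\in\mathcal A$, and (4) finishes the proof. ∎

### C.3 Completing the Proof

Identify vectors with their coordinates in the basis $(c_v)$, and give $\mathbb R^V$ the standard inner product. Let $W$ be the subspace of vectors that are constant on fibers. The algebra $\mathcal A$ preserves $W$ and is closed under transposition, so it also preserves $W^\perp$. By Lemma C.3, $F=-U^{-1}U^\top\in\mathcal A$.

The coordinates $-\langle T_v,y^+\rangle$ of $y^+$ are nonpositive and not all zero. So the orthogonal projection of $y^+$ to $W$ is nonzero, and $\rho$ is an eigenvalue of $F|_W$.

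The characteristic polynomial of $F|_W$ is a nonzero multiple of

$$\chi(t)=\det\big((tU+U^\top)|_W\big),$$

and transposition shows that $\chi(t)=t^{\dim W}\chi(1/t)$. The roots of $\chi$ are therefore closed under inversion, and its order of vanishing at $t=1$ is even. In both the wild and the affine case, $(t-\rho)(t-\rho^{-1})$ divides $\chi$.

By Appendix A.2, this factor accounts for the full multiplicity of these eigenvalues in $F$. Hence $(F-\rho)(F-\rho^{-1})$ is invertible on $W^\perp$. By Lemma C.1, $\theta$ vanishes on $W^\perp$. In particular, $\theta(c_v)=\theta(c_w)$ whenever $v$ and $w$ lie in one fiber.

The seed is therefore balanced. Lemma B.1 and Proposition B.2 give the two parts of Theorem 4.1. ∎

## D Quivers of Treewidth Two

A *labeled graph* is a simple graph with labels on its vertices and on its ordered pairs of adjacent vertices. A quiver with vertex labels is a labeled graph, with the label $b_{vw}$ on $(v,w)$. The next lemma is the labeled form of a case of the theorem of Kiefer and Neuen (2022). We include a short proof.

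**Lemma D.1.** *The 2-WL test identifies every connected labeled graph $\Gamma$ of treewidth at most two.*

*Proof.* Let $\Gamma'\equiv_2\Gamma$. Then $\Gamma'$ is connected, since connectivity can be read from powers of the adjacency matrix. We induct on the number of vertices. The graph $\Gamma$ has a vertex of degree at most two. Let $X$ be its fiber.

Suppose $X$ is the whole vertex set. Then $\Gamma$ is a vertex, an edge or a cycle. Its ordered adjacent pairs form at most two cells. If there are two, each has out-degree one, and they are either transposes of each other or both symmetric. In each case, the number of vertices and the labels of the cells determine the connected labeled graph. So $\Gamma'\cong\Gamma$.

Otherwise, connectivity shows that $X$ induces a regular graph of degree at most one. Its components are all attached to the rest of $\Gamma$ in the same one of three ways:

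- as pendant vertices;
- as paths $u,x,w$ with $u\ne w$;
- as paths $u,x,x'',w$, where $u=w$ is allowed.

The corresponding fiber of $\Gamma'$ is attached in the same way.

Form $\Gamma_1$ by deleting $X$ and joining the distinct endpoints $u,w$ of each such path. To the label of $(u,w)$, append the multiset of label sequences of the walks from $u$ to $w$ that have one or two interior vertices, all in $X$. When $u=w$, append this multiset to the label of the vertex. New edges are marked as new. Form $\Gamma_1'$ in the same way.

The appended multiplicities are sums of entries of products of cell matrices. So the new labels are the same function of the stable colors in both graphs, and $\Gamma_1\equiv_2\Gamma_1'$. Since $\Gamma_1$ is a smaller connected minor of $\Gamma$, induction gives $\Gamma_1\cong\Gamma_1'$. The appended labels describe all the deleted components and their attachments, so this isomorphism extends to $\Gamma\cong\Gamma'$. ∎
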